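\documentclass[aps,pra,10pt,onecolumn]{revtex4-2}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Circuit Cuts and the Worst-Case Accuracy of Local Cost Functions in\\ Generative Modelling with Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum circuit Born machines are often trained with local cost functions, which compare the model with the data only on small sets of qubits, or windows. In this work, we determine how much accuracy this gives up, in the worst case over the targets that an ansatz can represent. The answer is the least number $\kappa$ of wires whose removal splits the circuit into pieces, each with its outputs inside one window. For every circuit layout, of any depth, and every family of windows, the minimax Kullback-Leibler error of learning from the window marginals is $\Theta(m\kappa)$, provided that the number $m$ of qubits per wire is at least a constant times the logarithm of the circuit size. A classical model which samples disjoint windows independently attains this rate. We then treat circuits with one qubit per site on any connected hardware graph of bounded degree, and prove matching bounds up to polylogarithmic factors, at a depth polylogarithmic in the inverse error per qubit. It follows that windows of bounded size control the Wasserstein error per qubit at every constant depth if and only if the hardware graphs are hyperfinite. Finally, whenever windows of logarithmic size give such control, all constant-depth Born machines on that hardware can be sampled classically in polynomial time, to any constant Wasserstein error per qubit.
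\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm is useful only if its cost function can be optimised and its minimisers solve the intended problem. For generative models based on quantum circuit Born machines (QCBMs)~\cite{Liu2018,Benedetti2019}, these requirements pull in opposite directions. Costs that depend on all of the qubits at once are prone to barren plateaus, whereas local costs can avoid them in shallow circuits~\cite{Cerezo2021,Rudolph2024}. A local cost, however, sees only part of the distribution.

Leadbeater et al.~\cite{Leadbeater2021} proposed to interpolate between these extremes by averaging an $f$-divergence over marginals on $k$ qubits. They expected both the number of spurious global minima and their distance from the target to fall as $k$ grows, and they left the choice of marginals to be made case by case. This raises a quantitative question. Given an ansatz and a family of marginals, how much of the target remains undetermined once the local cost is zero?

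Some special cases are understood. A loss built from low-body terms cannot separate distributions with the same low-order marginals~\cite{Rudolph2024}, and parity distributions are the standard hard examples for learning from circuit outputs~\cite{Hinsche2023}. With unconstrained wiring, even classical circuits of constant depth can produce non-uniform strings that are $\Omega(n)$-wise independent~\cite{Mossel2006}. In the other direction, a shallow circuit state is determined by its local density matrices~\cite{Yu2023,Landau2024}, but these require measurements in several bases, which classical data do not provide. Recent work constructs classical samplers that match a QCBM in maximum mean discrepancy~\cite{Crognaletti2026}. None of these results says what a given local cost guarantees for a given ansatz.

In this paper, we answer that question in the worst case over realisable targets. We show that the error is governed by the number of wires that must be cut in order to confine each piece of the circuit to one window. For wires which carry at least logarithmically many qubits, this holds up to an absolute constant for every layout and every family of windows. In the same regime, no method of learning from the window marginals improves by more than a constant factor on sampling disjoint windows independently. For single qubits on a hardware graph of bounded degree, we prove a corresponding result with polylogarithmic losses. It identifies exactly the hardware on which local costs are accurate, in Wasserstein distance, at every constant depth.

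The upper bounds use wire cutting~\cite{Peng2020} and elementary information theory. The main work lies in the lower bounds, which must hold on an arbitrary graph. They can be read as converses to the bounds that connectivity imposes on error-correcting codes~\cite{Bravyi2010,Baspin2022}. Classical codes meeting such bounds are known on Euclidean lattices~\cite{Baspin2023,Lin2023}. Our constructions borrow the idea that random linear maps attain minimum cuts, familiar from network coding~\cite{Ho2006} and random tensor networks~\cite{Hayden2016}. We combine it with a fractional relaxation of graph partitioning, in the spirit of~\cite{Kleinberg2002,Lovasz2020}. The role of hyperfiniteness~\cite{Elek2007} parallels the theorem that hyperfinite graphs are approximately determined by their local statistics~\cite{Newman2013}.

Section~\ref{sec:background} introduces layouts, local costs and our measures of accuracy. Section~\ref{sec:layouts} treats arbitrary layouts, and Section~\ref{sec:qubits} treats qubit hardware. Section~\ref{sec:discussion} discusses the scope of the results. The proofs are given in the Appendices.

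\section{Background}
\label{sec:background}

\subsection{Born Machines and Circuit Layouts}

A \emph{layout} $\cA$ consists of $n$ \emph{lines}, each carrying $m$ qubits, and a sequence of gates, each acting on a specified set of lines. We assume that every line meets at least one gate. The depth and the number of lines per gate are unrestricted. A QCBM with this layout assigns an arbitrary unitary to each gate, starts from the all-zero state, and measures every qubit in the computational basis. We write $\cP(\cA)$ for the set of resulting distributions. It contains the uniform distribution, which we denote by $u$.

We regard $\cA$ as a multigraph. Its vertices are the gates and the $n$ outputs. Its edges, called \emph{wires}, are the segments of a line that lead from a gate to the next gate, or to the output. The input segments are not counted as wires. We write $N$ for the number of wires, and $\partial X$ for the set of wires with exactly one end in a vertex set $X$.

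\subsection{Local Cost Functions}

Let $f$ be convex with $f(1)=0$, and let $D_f(p\|q)=\sum_x q(x)f(p(x)/q(x))$. We assume that $f''(1)$ exists and is positive, or else that $D_f$ is the total variation distance $\TV$. After subtracting its tangent at $1$, such an $f$ is bounded below by a positive multiple of $(r-1)^2/(r+1)$. The Cauchy-Schwarz inequality then gives a constant $c_f>0$ with
\begin{equation}
D_f(p\|q)\ge c_f\,\TV(p,q)^2 .
\label{eq:pinsker}
\end{equation}

A \emph{window} is a set of lines, and $p_W$ denotes the marginal of $p$ on the window $W$. For a family $\cW$ of windows with positive weights $\omega_W$, the local cost of~\cite{Leadbeater2021} takes the form
\begin{equation}
\cJ_f(p,q)=\sum_{W\in\cW}\omega_W\,D_f(p_W\|q_W).
\label{eq:cost}
\end{equation}
It vanishes exactly when $p$ and $q$ agree on every window. Its global minima for a realisable target therefore depend neither on $f$ nor on the weights. Whenever we work with a layout, we assume that each line belongs to some window.

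\subsection{Measures of Accuracy}

All logarithms and entropies are in base two. A \emph{local learning rule} is any map which takes the exact marginals $(p_W)_{W\in\cW}$ to a distribution $\hat p$ on all of the outputs. Minimising Equation~\eqref{eq:cost}, with any optimiser, is one such rule. We do not require a rule to be efficient, or to return a QCBM. The best possible worst-case error is
\begin{equation}
\cR(\cA,\cW)=\inf_{\text{rules}}\ \sup_{p\in\cP(\cA)}\KL(p\|\hat p).
\label{eq:risk}
\end{equation}

A simple classical rule is to partition the lines into blocks $B$, each contained in a window, and return $\bigotimes_B p_B$. We call this a \emph{patch model}.

Lower bounds on $\cR$ come from spurious minima. Suppose that $2^r$ realisable distributions have disjoint supports and the same window marginals. Any $\hat p$ gives mass at most $2^{-r}$ to one of these supports, and so
\begin{equation}
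\cR\ge r .
\label{eq:packing}
\end{equation}

For qubits we also use the Wasserstein distance $W_1(p,q)$, the least expected Hamming distance over all couplings of $p$ and $q$. Thus $W_1/n$ is the fraction of the bits of a sample that need to be corrected.

\section{Local Costs on Arbitrary Layouts}
\label{sec:layouts}

\subsection{The Cut Number}

We call a set $X$ of vertices of $\cA$ \emph{admissible} if the outputs in $X$ all belong to a single window. In particular, a set without outputs is admissible. The \emph{cut number} $\kappa=\kappa(\cA,\cW)$ is the least number of wires whose removal leaves only admissible components.

We also need a fractional version. For a function $s$ on the outputs, let $s(X)$ be its sum over the outputs in $X$, and define
\begin{equation}
\kappa^*=\max\Big\{\sum_o s(o)\ :\ s\ge0,\quad s(X)\le|\partial X|\ \text{ for all admissible }X\Big\}.
\label{eq:lp}
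\end{equation}
Lemma~\ref{lem:lp} shows that $\kappa/2\le\kappa^*\le2\kappa$.

\subsection{Accuracy in Terms of the Cut Number}

Our first result bounds $\cR$ from both sides. Its proof is in Appendix~\ref{app:layouts}.

\begin{theorem}
\label{thm:layout}
Let $\cA$ be a layout with $N$ wires and $m$ qubits per line, and let $\cW$ be any family of windows covering the lines.
\begin{enumerate}
\item[(a)] For every $m\ge1$, we have $\cR(\cA,\cW)\le m\kappa^*$. Moreover, there is a patch model, with blocks depending only on $\cA$ and $\cW$, such that $\KL(p\|\bigotimes_Bp_B)\le2m\kappa$ for every $p\in\cP(\cA)$.
\item[(b)] Let $h\ge6$ be even, and suppose that $\ell=\lfloor m/h\rfloor\ge\log(8N)$. Then, for some integer $r\ge(h/2-2)\,\ell\kappa^*$, there is a binary linear subspace of codimension $r$ with the following property. The uniform distributions on its $2^r$ cosets all belong to $\cP(\cA)$, and all have uniform marginals on every window. Hence $\cR(\cA,\cW)\ge r$.
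\end{enumerate}
In particular, if $m\ge6\lceil\log(8N)\rceil$, then
\begin{equation}
\frac{m\kappa}{16}\le\cR(\cA,\cW)\le2m\kappa .
\label{eq:main}
\end{equation}
\end{theorem}

Let us spell out three consequences, all under the hypothesis of Equation~\eqref{eq:main}.

Firstly, the theorem counts the spurious minima. The largest number of global minimisers of $\cJ_f$ with pairwise disjoint supports, over all realisable targets, is $2^{\Theta(m\kappa)}$. The lower bound is part (b), and the upper bound follows from Equations~\eqref{eq:packing} and~\eqref{eq:main}. In particular, the cost identifies every realisable target only if $\kappa=0$, that is, only if the circuit is already a product of pieces that fit inside windows.

Secondly, the worst case already occurs for the simplest target. Each distribution $q$ in part (b) has $\cJ_f(u,q)=0$ and reverse divergence $\KL(q\|u)=r\ge m\kappa/16$. By part (a), no minimiser for this target has reverse divergence above $2m\kappa$.

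Thirdly, the patch model is within a factor of $32$ of the best local learning rule. Entanglement in the trained circuit cannot improve on this guarantee, whichever $f$-divergence and optimiser are used.

\subsection{Sharpness}

Letting $h$ grow in Theorem~\ref{thm:layout} gives
\begin{equation}
\big(\tfrac12-o(1)\big)\,m\kappa^*\le\cR\le m\kappa^*\qquad\text{as } m/\log(8N)\to\infty .
\end{equation}
Neither constant can be improved. Take one gate on $n\ge2$ lines, with single lines as windows. Then $\kappa^*=n$ and $\cR=(n-1)m$. Indeed, the divergence of any distribution from the product of its marginals is at most $(n-1)m$, and the cosets of the repetition code attain this value in Equation~\eqref{eq:packing}. The cases $n=2$ and $n\to\infty$ give the two constants.

Some hypothesis on $m$ is needed in part (b). Take one gate on $n$ lines with $m=1$, and let the windows be all sets of $\lceil2n/3\rceil$ lines, so that $\kappa=\lfloor n/3\rfloor$. Any distribution $q$ has Fourier coefficients $\hat q(S)=\mathbb{E}_q(-1)^{\sum_{i\in S}x_i}$ satisfying
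\begin{equation}
\sum_S\hat q(S)^2\,(n-2|S|)=2^n\sum_{x,i}q(x)q(x\oplus e_i)\ge0 .
\end{equation}
If the window marginals are uniform, this forces $\sum_S\hat q(S)^2\le4$, and hence $r\le2$. For qubits, we must therefore allow some slack in the size of the windows.

\section{Local Costs on Qubit Hardware}
\label{sec:qubits}

\subsection{Accuracy on a Hardware Graph}

In this Section, $G$ is a connected graph with $n$ vertices and maximum degree at most $\Delta\ge2$. There is one qubit per vertex, and there are no ancillas. We write $\cP(G,D)$ for the output distributions of circuits with $D$ layers, each consisting of disjoint gates on vertices and edges of $G$. We write $\cR(G,D,k)$ for the error in Equation~\eqref{eq:risk}, with targets in $\cP(G,D)$ and with all sets of at most $k$ qubits as windows.

The role of the cut number is now played by
\begin{equation}
\phi_G(k)=\frac1n\min\big\{|Z|\ :\ \text{every component of }G-Z\text{ has at most }k\text{ vertices}\big\}.
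\end{equation}
The next theorem is proved in Appendix~\ref{app:qubits}.

\begin{theorem}
\label{thm:qubit}
Let $G$ be as above, and let $k\ge1$.
\begin{enumerate}
\item[(a)] For every $D\ge1$, a patch model gives $\cR(G,D,k)\le2D\,\phi_G(k)\,n$. Moreover, there are disjoint windows $B$ of at most $k$ qubits such that, with weights $\omega_B=|B|/n$, all $p,q\in\cP(G,D)$ satisfy
\begin{equation}
\frac{W_1(p,q)}{n}\le\Delta^{D+1}\phi_G(k)+\sqrt{\cJ_f(p,q)/c_f}\,.
\label{eq:wasserstein}
\end{equation}
\item[(b)] For every $\epsilon\in(0,1]$ there are integers $L=O_\Delta(\log(2/\epsilon))$ and $D=L^{O(1)}$, depending only on $\Delta$ and $\epsilon$, such that the following holds. If $\phi_G(Lk)\ge\epsilon$, then $\cP(G,D)$ contains $2^r$ distributions $q$ with disjoint supports, each uniform on every set of $k$ qubits, where
\begin{equation}
\cR(G,D,k)\ge r\ge\frac{c_\Delta\,\epsilon n}{\log(2/\epsilon)},\qquad W_1(q,u)\ge\frac{c_\Delta\,\epsilon n}{\log^2(2/\epsilon)} .
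\label{eq:qubitlower}
\end{equation}
Here $c_\Delta>0$ depends only on $\Delta$.
\end{enumerate}
\end{theorem}

At the depth of part (b), the two bounds on $\cR$ agree up to powers of $\log(2/\epsilon)$ in the error and in the window size. These losses depend only on $\epsilon$ and $\Delta$, with no further dependence on $n$ or $k$. This is what allows us to obtain an exact dichotomy at constant depth.

\subsection{Which Hardware Admits Accurate Local Costs}

Let $\mathcal G$ be a family of connected graphs of maximum degree at most $\Delta$, and let $k(n)\ge1$ be an integer-valued function. We say that windows of size $O(k(n))$ are \emph{faithful} on $\mathcal G$ if the following holds. For every $D$ and $\epsilon>0$ there is a constant $C$ such that, for all $G\in\mathcal G$, any two members of $\cP(G,D)$ that agree on all sets of at most $Ck(n)$ qubits are within Wasserstein distance $\epsilon n$.

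\begin{theorem}
\label{thm:dichotomy}
Windows of size $O(k(n))$ are faithful on $\mathcal G$ if and only if, for every $\epsilon>0$, there is a constant $C$ such that $\phi_G(Ck(n))\le\epsilon$ for all $G\in\mathcal G$.

If this holds with $k(n)=O(\log n)$, then for every fixed $D$ and $\epsilon>0$ there is a classical polynomial-time algorithm which, given a depth-$D$ circuit on some $G\in\mathcal G$, samples a distribution within Wasserstein distance $\epsilon n$ of its output.
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}. For $k(n)=1$, the condition on $\phi_G$ is the definition of a hyperfinite family. Logarithmic windows are of particular interest, since they are the largest whose marginals can be tabulated in polynomial space. The theorem leaves two possibilities for any family of hardware of bounded degree. Either these windows fail to be faithful, or every constant-depth QCBM has an efficient classical sampler at the accuracy which the windows certify. Table~\ref{t:examples} lists some examples.

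\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\textbf{Hardware} & $\phi_G(k)$, for $k\le n/2$ & \textbf{Window size for $W_1\le\epsilon n$ at constant depth}\\
\hline
path & $\Theta(1/k)$ & $O(1/\epsilon)$ suffices\\
$d$-dimensional grid & $\Theta(k^{-1/d})$ & $O(\epsilon^{-d})$ suffices\\
planar, bounded degree~\cite{Lipton1980} & $O(k^{-1/2})$ & $O(\epsilon^{-2})$ suffices\\
expander, bounded degree & $\Theta(1)$ & $\Omega(n)$ is needed, for some fixed $D$ and $\epsilon$
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:qubit} at zero local cost. Implied constants may depend on the depth, the degree, the dimension and the expansion.}
\label{t:examples}
\end{table}

\subsection{Qubits on a Line}

The experiments of~\cite{Leadbeater2021} use qubits on a line, with windows of consecutive qubits. For this geometry, with general two-qubit gates, an elementary construction removes the logarithms and gives the dependence on the depth. We include it in Appendix~\ref{app:dichotomy}.

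\begin{proposition}
\label{prop:line}
There are absolute constants $D_0$ and $c>0$ such that, if $G$ is a path, $D\ge D_0$ and $1\le k\le cn$, then
\begin{equation}
\cR(G,D,k)=\Theta\big(n\min\{1,D/k\}\big).
\end{equation}
The same holds if only windows of $k$ consecutive qubits are used.
\end{proposition}

Thus the window must grow in proportion to the depth in order to maintain a given accuracy. Using all $\binom nk$ subsets in place of consecutive ones improves the worst-case error by at most a constant factor.

\section{Discussion}
\label{sec:discussion}

We have shown that the worst-case accuracy of a local cost is a property of the circuit graph and the windows. This gives a criterion for choosing the marginals: they should cover the pieces of a small cut of the ansatz. It also shows the price of an accuracy guarantee. In the regimes of Theorems~\ref{thm:layout} and~\ref{thm:qubit}, such a guarantee is available only when a classical patch model enjoys a comparable one.

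Our results concern the worst realisable target, and the targets that we construct come from Clifford circuits. They do not exclude better accuracy for typical targets, or for an ansatz with a restricted set of gates. We make no claim about the ease of optimising the cost. Nor does classical sampling in Wasserstein distance conflict with separations in total variation~\cite{Grier2025}, since correcting a small fraction of the bits can change that distance completely.

The construction behind Theorem~\ref{thm:qubit} may be of separate interest. Lemma~\ref{lem:code} shows that every graph of bounded degree supports a code with local checks, distance greater than $k$, and rate within a logarithmic factor of $\phi_G(k)$, over an alphabet of size polynomial in $1/\phi_G(k)$. Up to that factor, the separator bound on classical codes is therefore attained on every such graph.

Two questions remain open. The first is whether the polylogarithmic losses in Theorem~\ref{thm:qubit} can be removed on every graph, as they can on a line. The second is what replaces the cut number in the presence of noise, which suppresses long parities and may allow much smaller windows on some layouts.

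\appendix

\section{Proof of Theorem~\ref{thm:layout}}
\label{app:layouts}

We begin with two lemmas on the linear programme in Equation~\eqref{eq:lp}. Note that subsets of admissible sets are admissible. A single output is admissible and has one wire, so every feasible $s$ satisfies $s(o)\le1$.

\begin{lemma}
\label{lem:lp}
We have $\kappa/2\le\kappa^*\le2\kappa$.
\end{lemma}

\begin{proof}
Summing the constraints over the components left by an optimal cut gives $\kappa^*\le2\kappa$.

For the other bound, duality provides weights $\lambda_X\ge0$ on admissible sets such that $\sum_{X\ni o}\lambda_X\ge1$ for every output $o$, and $\sum_X\lambda_X|\partial X|=\kappa^*$. For every vertex $v$, put $c(v)=\min\{1,\sum_{X\ni v}\lambda_X\}$. For $0<\tau<1$, the set $\{v:c(v)<\tau\}$ has no outputs and is admissible. Add these sets with weight $d\tau$, and call the resulting weights $\mu_X$.

Every vertex is now covered with weight at least one. The added sets separate the ends $v,v'$ of a wire with weight $|c(v)-c(v')|$, which is at most the $\lambda$-weight of the sets separating them. Hence $\sum_X\mu_X|\partial X|\le2\kappa^*$.

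We round as in~\cite{Kleinberg2002}. Draw sets independently with probabilities proportional to $\mu$, and assign each vertex to the first draw that contains it. Each class is admissible. A wire joins different classes only if the first draw containing one of its ends contains exactly one of them. This has probability at most $\sum_{X:\,\text{the wire is in }\partial X}\mu_X$. The expected number of such wires is at most $2\kappa^*$, and so $\kappa\le2\kappa^*$.
\end{proof}

\begin{lemma}
\label{lem:round}
For every integer $\alpha\ge1$, there is a function $t$ from the outputs to $\{0,\dots,\alpha\}$ such that $\sum_ot(o)\ge\alpha\kappa^*$, and $t(X)\le(\alpha+1)|\partial X|$ for every connected admissible set $X$.
\end{lemma}

\begin{proof}
Let $s$ be optimal in Equation~\eqref{eq:lp}. In each component of $\cA$, take a closed walk that starts at a gate and traverses every wire of a spanning tree twice. The outputs are leaves, so each is visited once, say in the order $o_1,o_2,\dots$. Put $S_i=\sum_{j\le i}s(o_j)$ and
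\begin{equation}
t(o_i)=\lceil\alpha S_i\rceil-\lceil\alpha S_{i-1}\rceil .
\end{equation}
These values lie in $\{0,\dots,\alpha\}$, and their total over all components is at least $\alpha\kappa^*$.

Let $X$ be connected and admissible. The walk crosses $\partial X$ at most $2|\partial X|$ times, so the outputs in $X$ form at most $|\partial X|+1$ runs of consecutive indices. On each run, the sum of $t$ exceeds the sum of $\alpha s$ by less than one. Therefore $t(X)<\alpha s(X)+|\partial X|+1\le(\alpha+1)|\partial X|+1$. The claim follows because $t(X)$ is an integer.
\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:layout}(a)]
We first treat the patch model. Fix an optimal cut, and let the blocks be the sets of outputs of its components. Insert an independent, uniformly random $m$-qubit Pauli operator on each cut wire, and let $\tilde p$ be the resulting output distribution.

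A random Pauli operator discards the state of a wire and replaces it by the maximally mixed state. Hence $\tilde p$ is a product over the blocks. All of the inserted operators equal the identity with probability $4^{-m\kappa}$, so $\tilde p\ge4^{-m\kappa}p$ pointwise. The product of the marginals minimises the divergence from $p$ among product distributions. We conclude that
\begin{equation}
\KL\Big(p\,\Big\|\bigotimes_Bp_B\Big)\le\KL(p\|\tilde p)\le2m\kappa .
\label{eq:patch}
\end{equation}

For the bound $\cR\le m\kappa^*$, we use the redundancy-capacity theorem~\cite{Kemperman1974,Haussler1997}. It states that, for any set $\mathcal Q$ of distributions on a finite space,
\begin{equation}
\inf_{\hat p}\sup_{q\in\mathcal Q}\KL(q\|\hat p)=\sup I(\Theta;Y).
\end{equation}
The supremum on the right is over finitely supported random elements $\Theta$ of $\mathcal Q$, with $Y$ drawn from $\Theta$. It thus suffices to bound $I(\Theta;Y)$ when all members of $\mathcal Q\subseteq\cP(\cA)$ have the same window marginals.

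Order the outputs, and put $s(o)=I(\Theta;Y_o\mid Y_{<o})/m\ge0$. The chain rule gives $I(\Theta;Y)=m\sum_os(o)$. Let $X$ be admissible, and let $S$ be its set of outputs. Since conditioning reduces entropy,
\begin{align}
m\,s(X)&=\sum_{o\in S}H(Y_o\mid Y_{<o})-\sum_{o\in S}H(Y_o\mid Y_{<o},\Theta)\nonumber\\
&\le H(Y_S)-H(Y_S\mid Y_{S^c},\Theta)=I(Y_S;Y_{S^c}\mid\Theta).
\end{align}
The last step uses that $Y_S$ is independent of $\Theta$, because $S$ lies in a window.

For each value of $\Theta$, expanding the wires of $\partial X$ in a basis shows that the output state has Schmidt rank at most $2^{m|\partial X|}$ between $S$ and $S^c$. By Holevo's bound~\cite{Holevo1973}, the mutual information between local measurement outcomes on a pure state is at most the logarithm of its Schmidt rank. Hence $s(X)\le|\partial X|$. So $s$ is feasible in Equation~\eqref{eq:lp}, and $I(\Theta;Y)\le m\kappa^*$.
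\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:layout}(b)]
Let $Q=2^\ell\ge8N$ and $\F=\F_Q$. Take $t$ from Lemma~\ref{lem:round} with $\alpha=h/2-2$. We construct a random circuit, compute its output distribution, and show that its window marginals are uniform with positive probability.

\emph{The circuit.} Divide each line into $h$ registers of $\ell$ qubits, and identify the basis states of a register with $\F$. Any remaining qubits are put in the state $|+\rangle$ and left alone. Let $I$ be the set consisting of the first $h/2$ registers of every line. Let $O$ be the set consisting of the first $h/2+t(o)$ registers of the line with output $o$, for every $o$.

The registers in $I$ start in $|0\rangle$, and the others start in the uniform superposition. For each gate $g$, acting on $j_g$ lines, choose $A_g\in\mathrm{GL}_{hj_g}(\F)$ uniformly and independently. The gate permutes the basis states by $a\mapsto A_g^{-T}a$. At the end, the registers outside $O$ undergo the Fourier transform $|a\rangle\mapsto Q^{-1/2}\sum_b(-1)^{\mathrm{tr}(ab)}|b\rangle$, where $\mathrm{tr}$ is the trace to $\F_2$. The initial and final operations can be absorbed into the first and last gates on each line, so the output distribution $q$ lies in $\cP(\cA)$.

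\emph{The output distribution.} Let $A\in\mathrm{GL}_{hn}(\F)$ be the ordered product of the $A_g$. Write $\F^I$ for the vectors supported on $I$. Before the Fourier transforms, the state is the uniform superposition over $K=A^{-T}\F^{I^c}$, and $K^\perp=A\F^I$. The operator
\begin{equation}
|a\rangle\mapsto(-1)^{\mathrm{tr}(\eta\cdot a)}|a+\zeta\rangle,\qquad\eta\in\F^O,\quad\zeta\in\F^{O^c},
\end{equation}
has expectation one in this state if $\eta\in K^\perp$ and $\zeta\in K$, and expectation zero otherwise. These expectations are the Fourier coefficients of $q$. Hence $q$ is uniform on the annihilator of $C\oplus C'$, where
\begin{equation}
C=A\F^I\cap\F^O,\qquad C'=A^{-T}\F^{I^c}\cap\F^{O^c}.
\end{equation}
Counting dimensions gives $\dim C\ge|I|+|O|-hn=\sum_ot(o)$. The support of $q$ therefore has binary codimension
\begin{equation}
r\ge\ell\sum_ot(o)\ge(h/2-2)\,\ell\kappa^*.
\end{equation}
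Every translate of $q$ is also in $\cP(\cA)$, since bit flips can be absorbed into the last gates. It remains to choose the $A_g$ so that $C'=\{0\}$ and no nonzero element of $C$ is supported in a window. All window marginals of $q$ and of its translates are then uniform.

\emph{The first moment.} Consider labellings of the wires and input segments by vectors in $\F^h$. Call a labelling \emph{valid} if each $A_g$ maps the incoming labels of $g$ to its outgoing labels, the input labels are supported on $I$, and the output labels are supported on $O$. Valid labellings correspond bijectively to elements of $C$. Call a vertex \emph{active} if one of its labels is nonzero. An active gate has nonzero incoming and outgoing vectors, because $A_g$ is invertible.

Suppose that a nonzero element of $C$ is supported in a window. Let $X$ be a component of the subgraph induced by its active vertices. Then $X$ is connected and admissible, it contains the gate preceding each of its outputs, and all wires in $\partial X$ have label zero. Setting to zero all labels not incident to $X$ gives a valid labelling whose active set is exactly $X$.

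Fix such a set $X$. Let $e$ be the number of wires joining two gates of $X$, let $a$ be the number of input segments entering $X$, let $z$ be the number of outputs in $X$, and let $b=|\partial X|$. Counting the segments incident to the gates of $X$ gives
\begin{equation}
2\sum_{g\in X}j_g=2e+a+z+b .
\end{equation}
At most $Q^{he+h(a+z)/2+t(X)}$ labellings have active set $X$ and satisfy the support conditions. Each of them is valid with probability at most
\begin{equation}
\prod_{g\in X}\big(Q^{hj_g}-1\big)^{-1}\le2\,Q^{-h(2e+a+z+b)/2},
\end{equation}
where we have used $(1-Q^{-h})^{-N}\le2$. By Lemma~\ref{lem:round}, the expected number of valid labellings with active set $X$ is at most
\begin{equation}
2\,Q^{t(X)-hb/2}\le2\,Q^{-b}.
\label{eq:moment}
\end{equation}

Such labellings come in groups of $Q-1$ scalar multiples. A connected set $X$ is determined by $\partial X$ together with one of its gates, so there are at most $N\binom Nb$ choices of $X$ with $|\partial X|=b$. The probability that $C$ has a nonzero element supported in a window is thus at most
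\begin{equation}
\frac{2N}{Q-1}\sum_b\binom NbQ^{-b}\le\frac{2N}{Q-1}\exp(N/Q)<\frac13 .
\end{equation}

The matrices $A_g^{-T}$ are also uniform and independent. The same count therefore applies to $C'$, with $-t(X)$ in place of $t(X)$. In this case Equation~\eqref{eq:moment} holds for every connected $X$, admissible or not. So $C'\ne\{0\}$ with probability less than $1/3$, and a suitable choice of the $A_g$ exists.

Finally, suppose that $m\ge6\lceil\log(8N)\rceil$, and take $h=6$. Then $m\ge18$, so $\ell\ge m/8$. Lemma~\ref{lem:lp} gives $r\ge m\kappa/16$, which proves Equation~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:qubit}}
\label{app:qubits}

\subsection{The Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}(a)]
Choose $Z$ with $|Z|=\phi_G(k)n$ such that the components of $G-Z$ have at most $k$ vertices. Pad the circuit with identity gates so that each line has $D$ wires, and cut all wires on the lines of $Z$. The outputs of each remaining piece lie in one component of $G-Z$, or form a single vertex of $Z$. The argument leading to Equation~\eqref{eq:patch} bounds the error of the corresponding patch model by $2D|Z|$. Its blocks do not depend on the circuit.

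Next, from each component of $G-Z$, remove the vertices within distance $D$ of $Z$. Call the nonempty sets that remain $B$. They cover all but at most $\Delta^{D+1}|Z|$ vertices. The backward light cone of $B$ lies in its own component of $G-Z$, so the sets $B$ are independent under every distribution in $\cP(G,D)$.

Couple $p_B$ and $q_B$ optimally and independently for each $B$, and extend this to a coupling of $p$ and $q$. We obtain
\begin{equation}
W_1(p,q)\le\Delta^{D+1}|Z|+\sum_B|B|\,\TV(p_B,q_B).
\end{equation}
Equation~\eqref{eq:wasserstein} follows from Equation~\eqref{eq:pinsker} and the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Codes on an Arbitrary Graph}

We use the following classical fact~\cite{Karaganis1968}. The vertices of any connected graph can be arranged in a cyclic order in which consecutive vertices are at distance at most three.

\begin{lemma}
\label{lem:code}
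Let $H$ be a graph with $\nu$ vertices and maximum degree at most $\Lambda$. Suppose that $\phi_H(k)\ge\epsilon>0$, and let $Q\ge2^{22}(\Lambda+2)^2\epsilon^{-4}$ be a power of two. Then there is a linear code over $\F_Q$, with at most five symbols and four checks at each vertex, such that:
\begin{enumerate}
\item[(i)] each check involves at most $\Lambda+2$ vertices, all within distance three of its own vertex;
\item[(ii)] every nonzero codeword is nonzero at more than $k$ vertices;
\item[(iii)] the dimension is at least $\epsilon\nu/(8J)$, where $J=\lceil\log(2/\epsilon)\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
We find a part of $H$ in which small sets expand, put a random code on it, and then remove the short codewords. Throughout, a set is \emph{small} if it is nonempty and has at most $k$ vertices.

\emph{Pruning.} For $X\subseteq U$, let $\partial_UX$ be the set of vertices of $U\setminus X$ adjacent to $X$. To \emph{prune $U$ at level $\theta$}, repeat the following step for as long as possible. Find a small $X\subseteq U$ with $|\partial_UX|<\theta|X|$, delete $\partial_UX$, set $X$ aside, and remove both from $U$. This deletes at most $\theta$ times the initial size of $U$. A set that has been set aside has no edges to the other such sets, or to what remains of $U$.

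Starting from all of $H$, prune successively at the levels $\theta_j=2^{-j}$ for $j=J,J-1,\dots,1$. Let $U_j$ be what remains after level $\theta_j$. Finally, delete all of $U_1$. Every surviving component is small, so
\begin{equation}
\epsilon\nu\le\theta_J\nu+\sum_{j=1}^{J-1}\theta_j|U_{j+1}|+|U_1|=\theta_J\nu+2\sum_{j=1}^J\theta_j|U_j| .
\end{equation}
Since $\epsilon/4<\theta_J\le\epsilon/2$, one of the pairs $(\theta,U)=(\theta_j,U_j)$ satisfies
\begin{equation}
\theta|U|\ge\frac{\epsilon\nu}{4J},\qquad\frac\epsilon4<\theta\le\frac12,\qquad|\partial_UX|\ge\theta|X|\ \text{ for all small }X\subseteq U .
\label{eq:core}
\end{equation}
In particular, each component of the subgraph induced by $U$ has more than $k$ vertices.

\emph{The random code.} Order each of these components cyclically, so that the successor $\sigma(v)$ of $v$ is within distance three of $v$. For $X\subseteq U$, define
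\begin{equation}
\Gamma(X)=X\cup\partial_UX\cup\sigma(X),\qquad b(X)=|\Gamma(X)\setminus X| .
\end{equation}
In each cycle, mark the positions $0,1/\theta,2/\theta,\dots$. The set $T$ of marked vertices has size at least $\theta|U|$.

Place five symbols at each vertex of $T$, and four at each other vertex of $U$. Place four checks at each $v\in U$. They involve the symbols at all vertices $w$ with $v\in\Gamma(\{w\})$, and their coefficients are uniform and independent in $\F_Q$. Property (i) holds, and the dimension is at least $|T|$.

Call $X$ \emph{scattered} if it is a nonempty union of small sets $X_i\subseteq U$ for which the sets $\Gamma(X_i)$ are pairwise disjoint. Both $|X|$ and $b(X)$ are then additive over the $X_i$, so Equation~\eqref{eq:core} gives $\theta|X|\le b(X)$.

A scattered set contains no whole cycle. Indeed, any $X_i$ that meets a cycle has a successor there outside $X_i$, and this successor belongs to no other $X_j$. So $X$ is a union of runs along the cycles. Each run is followed by its own vertex of $\Gamma(X)\setminus X$, and hence there are at most $b(X)$ runs. A run of length $\lambda$ contains at most $\theta\lambda+2$ marks. It follows that
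\begin{equation}
|T\cap X|\le\theta|X|+2b(X)\le3b(X).
\end{equation}

At most $Q^{4|X|+|T\cap X|}$ vectors have support exactly $X$, and each satisfies all checks with probability $Q^{-4|\Gamma(X)|}$. A given scattered set $X$ is therefore the support of a codeword with probability at most $Q^{-b(X)}$.

A scattered set is determined by the first vertices of its runs, together with the vertices that follow the runs. So at most $(\mathrm e|U|/b)^{2b}$ scattered sets have $b(X)=b$. Put
\begin{equation}
\delta=\frac{\theta^2}{20(\Lambda+2)} .
\end{equation}
The hypothesis on $Q$ and the bound $\theta>\epsilon/4$ imply that $Q\ge4(\mathrm e/\delta)^2$. The probability that some codeword has scattered support $X$ with $b(X)\ge\delta|U|$ is thus at most $\sum_{b\ge1}4^{-b}<1$. Fix coefficients for which there is no such codeword.

\emph{Removing short codewords.} Take a maximal family of codewords with small supports $X_i$ such that the $\Gamma(X_i)$ are pairwise disjoint. Let $X$ be the union of these supports. If the family is nonempty, its sum is a codeword with scattered support $X$, and so $b(X)<\delta|U|$. In either case,
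\begin{equation}
|\Gamma(X)|\le(1+1/\theta)\,\delta|U|\le2\delta|U|/\theta .
\end{equation}
Let $Z$ be the set of vertices $w$ for which $\Gamma(\{w\})$ meets $\Gamma(X)$, so that $|Z|\le(\Lambda+2)|\Gamma(X)|$. By maximality, every small support of a codeword meets $Z$.

Set all symbols at $Z$ to zero, and remove them from the code. The resulting code satisfies (i) and (ii). Its dimension is at least
\begin{equation}
|T|-5|Z|\ge\theta|U|-10(\Lambda+2)\,\delta|U|/\theta=\theta|U|/2 .
\end{equation}
Property (iii) now follows from Equation~\eqref{eq:core}.
\end{proof}

\subsection{From Codes to Born Machines}

The next lemma is a standard calculation with graph states.

\begin{lemma}
\label{lem:graphstate}
Let $P$ be a binary matrix with independent rows, and let $C=\ker P$. Take one qubit for each row and each column, in the state $|+\rangle$. Apply a CZ gate between row $i$ and column $j$ whenever $P_{ij}=1$, and then apply a Hadamard gate to every qubit. The output is uniform on a subspace of codimension $\dim C$. If $C$ has distance greater than $k$, then the output and all of its translates are uniform on every set of $k$ bits.
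\end{lemma}

\begin{proof}
The Fourier coefficient indexed by $x$ on the columns and $z$ on the rows is
\begin{equation}
\mathbb E_{x',z'}\,(-1)^{(z'+z)\cdot P(x'+x)+z'\cdot Px'},
\end{equation}
with $x'$ and $z'$ uniform. It equals one if $Px=0$ and $P^Tz=0$, and zero otherwise. Since the rows are independent, $P^Tz=0$ forces $z=0$. The nonzero coefficients are therefore indexed by $C$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}(b)]
Let $\ell$ be the least positive integer such that
\begin{equation}
2^\ell\ge2^{22}(9\Delta^2\ell+2)^2(\Delta/\epsilon)^4 ,
\end{equation}
and put $M=9\ell$ and $L=\Delta M$. Then $L=O_\Delta(\log(2/\epsilon))$. Suppose that $\phi_G(Lk)\ge\epsilon$, which implies that $n>M$.

We first partition $G$ into connected clusters of between $M$ and $L$ vertices. Root a spanning tree at a leaf, and repeatedly cut off a minimal descendant subtree with at least $M$ vertices. Each has at most $(\Delta-1)(M-1)+1$ vertices. Fewer than $M$ vertices remain at the end, and we merge them into an adjacent cluster.

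Let $H$ be the adjacency graph of the clusters. It has $\nu$ vertices, where $n/L\le\nu\le n/M$, and maximum degree at most $\Lambda=\Delta L=9\Delta^2\ell$. Suppose that deleting some clusters leaves components of at most $k$ clusters. Deleting their vertices from $G$ leaves components of at most $Lk$ vertices, so at least $\epsilon n/L$ clusters were deleted. Hence $\phi_H(k)\ge\epsilon/\Delta$.

Apply Lemma~\ref{lem:code} to $H$, with $Q=2^\ell$ and with $\epsilon/\Delta$ in place of $\epsilon$. Expand each symbol into $\ell$ bits and each check into $\ell$ binary checks, and discard dependent checks. We obtain a binary code of distance greater than $k$ and dimension
\begin{equation}
r\ge\frac{\ell\,\epsilon\,\nu}{8\Delta J}\ge\frac{\epsilon n}{72\Delta^2J},\qquad J=\lceil\log(2\Delta/\epsilon)\rceil .
\end{equation}
Each cluster is assigned at most $5\ell$ bits and $4\ell$ checks, so it has enough qubits for the circuit of Lemma~\ref{lem:graphstate}. Unused qubits are put in the state $|+\rangle$. The output and its translates give $2^r$ distributions with disjoint supports and uniform marginals on every $k$ qubits.

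We next bound the depth. Each CZ gate joins clusters at distance at most three in $H$. It can be implemented in $O(L)$ layers by swapping a qubit along a path through at most four clusters, applying the gate, and swapping back. By property (i), and since $\Delta\le L$, each cluster is used by $L^{O(1)}$ of these operations. A greedy colouring schedules all of them in depth $L^{O(1)}$.

Finally, let $q$ be one of the $2^r$ distributions, so that its entropy is $n-r$. Let $(Y,Y')$ be an optimal coupling of $q$ and $u$, and let $h_2$ be the binary entropy function. By subadditivity and concavity,
\begin{equation}
n=H(Y')\le H(Y)+H(Y\oplus Y')\le n-r+n\,h_2\big(W_1(q,u)/n\big).
\end{equation}
The inequality $h_2(w)\ge\beta>0$ implies that $w=\Omega(\beta/\log(2/\beta))$. Taking $\beta=\epsilon/(72\Delta^2J)$ gives the second bound in Equation~\eqref{eq:qubitlower}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:line}}
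\label{app:dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If the condition on $\phi_G$ holds, then faithfulness follows from Equation~\eqref{eq:wasserstein}.

Conversely, suppose that the windows are faithful, and fix $\epsilon\in(0,1]$. Take $L$ and $D$ from Theorem~\ref{thm:qubit}(b), and put $\gamma=c_\Delta\epsilon/\log^2(2/\epsilon)$. Choose an integer $C$ that witnesses faithfulness for depth $D$ and error $\gamma/2$. If some $G\in\mathcal G$ had $\phi_G(LCk(n))\ge\epsilon$, then $\cP(G,D)$ would contain a distribution that agrees with $u$ on all sets of $Ck(n)$ qubits and lies at distance at least $\gamma n$ from it. This is a contradiction, so $\phi_G(LCk(n))<\epsilon$ throughout $\mathcal G$.

For the sampler, put $\theta=\epsilon/((\Delta+2)\Delta^{D+1})$, where we may assume that $\epsilon\le1$. Choose $K=O(\log n)$ such that $\phi_G(K)\le\theta^2$. Prune $G$ at level $\theta$ as in Lemma~\ref{lem:code}, using only connected sets of at most $K$ vertices. There are at most $n(\mathrm e\Delta)^K$ such sets, so this takes polynomial time. Let $U$ be the set that remains.

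To bound $|U|$, let $Z$ be an optimal set in the definition of $\phi_G(K)$. Each component $X$ of $U\setminus Z$ has at most $K$ vertices. It therefore has at least $\theta|X|$ neighbours in $U\setminus X$, and all of them lie in $Z$. Summing over the components gives $\theta|U\setminus Z|\le\Delta|Z|$, and so $|U|\le(\Delta+1)\theta n$.

Together with the vertices deleted during pruning, $U$ thus forms a set of at most $(\Delta+2)\theta n$ vertices whose removal leaves components of at most $K$ vertices. Form the independent sets $B$ from these components, as in the proof of Theorem~\ref{thm:qubit}(a). Sample each $B$ by simulating its backward light cone, which takes time $2^{O(K)}$, and set all other bits to zero. There are at most $\Delta^{D+1}(\Delta+2)\theta n=\epsilon n$ such bits. Rounding errors are absorbed by running the argument with a slightly smaller $\epsilon$.
\end{proof}

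\begin{proof}[Proof of Proposition~\ref{prop:line}]
A path has $\phi_G(k)\le1/k$. Theorem~\ref{thm:qubit}(a) gives $\cR\le2Dn/k$, with blocks of consecutive qubits. Returning the uniform distribution gives $\cR\le n$.

For the lower bound, the Gilbert-Varshamov bound provides an absolute constant $\delta\in(0,1)$ such that, for every $w\ge1$, there is a binary linear code of length $w$, dimension at least $w/2$ and distance at least $\delta w$. For $w\le k$, repeat each codeword $\tau=\lfloor k/(\delta w)\rfloor+1$ times. The repeated code has distance greater than $k$ and length $\tau w\le2k/\delta$.

This code is defined by independent checks on the first copy, together with equality checks between consecutive copies. The circuit of Lemma~\ref{lem:graphstate} therefore fits on $\tau$ consecutive groups of $2w$ qubits, with CZ gates only within a group or between adjacent groups. An odd-even swap network brings every pair among $4w$ consecutive qubits together in $O(w)$ layers, and it can then be undone. Treating the even and odd pairs of groups in turn gives depth at most $D_0w$, for an absolute constant $D_0$.

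Take $w=\min\{k,\lfloor D/D_0\rfloor\}$ and $c=\delta/4$. The path holds at least $\delta n/(8k)$ disjoint copies of this circuit, and we put all unused qubits in the state $|+\rangle$. The output is uniform on every $k$ bits, and its support has codimension at least $\delta nw/(16k)$. Applying Equation~\eqref{eq:packing} to its translates completes the proof.
\end{proof}

\end{document}
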